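# The exact limits of bias reduction for the Kaplan–Meier estimator

Claude

*Autonomous unpublished manuscript*

**Abstract** We determine how far the bias can be reduced when a distribution function $F$ is estimated from $n$ independently right censored observations. The main tool is an exact reduction of censored data to a binomial mixture. Let $y(x)$ be the probability of being at risk at $x$, and put $\tau=2\,\mathrm{artanh}\sqrt\epsilon$. Over all lifetime and censoring distributions with $y(x)\ge\epsilon$, the least worst-case bias of an estimator of $F(x)$ is exactly $1/(2\cosh n\tau)$, for every $n$. For any $\kappa<2$ and large $n$, the classical bias bound $e^{-ny(x)}$ of the Kaplan–Meier estimator can be improved to $e^{-\kappa ny(x)}$ for all distributions at once, with a change in standard deviation that is exponentially small in $ny(x)$. No estimator achieves such a bound with $\kappa>2$. Finally, for $m\to\infty$ clusters of size $n$, each with its own distributions satisfying $y(x)\ge\epsilon$, we find the limiting minimax error, including the constant.

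**Keywords** Bias · Censoring · Chebyshev polynomial · Generalized jackknife · Kaplan–Meier estimator

## 1 Introduction

For complete data the empirical distribution function is unbiased, so the bias of a kernel distribution function estimator is due to smoothing alone. Kim et al. (2006), following Choi and Hall (1998), lowered this bias from $O(h^2)$ to $O(h^4)$, where $h$ is the bandwidth, without changing the order of the variance. They ended by proposing the same treatment for the estimator of Kaplan and Meier (1958). Berg and Politis (2009) studied kernels of infinite order for this purpose. Under censoring, however, the estimator being smoothed is itself biased. This second bias dominates when few subjects are at risk, and it persists when estimates from many small samples are averaged.

The bias of the Kaplan–Meier estimator has been studied by several authors. Bounds were given by Efron (1967), Gill (1980) and Zhou (1988). Chen et al. (1982) computed exact moments under proportional hazards, Stute (1994) derived a formula for the bias of Kaplan–Meier integrals, and Stute and Wang (1994) applied the jackknife. These results concern particular estimators, and they leave open how small the bias of an arbitrary estimator can be. More is known when each observation is simply seen or missed. There, polynomial corrections go back to Good and Toulmin (1956), and Wu and Yang (2019) used Chebyshev polynomials and moment matching to estimate a support size. Vinayak et al. (2019) obtained minimax rates for binomial mixtures. Lee and Weidner (2021) and Zeng et al. (2024) treated missing outcomes in many small cells.

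In this paper we show that the censored problem reduces exactly to a binomial one, although it has infinitely many possible censoring times. The reduction holds for every sample size and all lifetime and censoring distributions. We use it to obtain three results, each with a lower bound valid for all estimators.

1. We find the least worst-case bias when the probability of being at risk is bounded below.
2. We show that the exponential bias bound of the Kaplan–Meier estimator can be nearly squared at almost no cost in variance, and that no power above two is possible.
3. We find the limiting minimax error for clustered data in which lifetime and censoring are independent only within clusters.

The reduction is stated in Sect. 2. The proposed estimator and its two optimality properties are in Sect. 3, and clustered data are treated in Sect. 4. Section 5 contains concluding remarks. Proofs are collected in the Appendix.

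## 2 Kaplan–Meier estimator

Let $X_1,\dots,X_n$ be a random sample from $F$ on $(0,\infty)$, and let $C_1,\dots,C_n$ be an independent random sample from $G$ on $[0,\infty]$. No continuity is assumed. We observe $Z_i=\min(X_i,C_i)$ and $\delta_i=1\{X_i\le C_i\}$. Put
$$
y(x)=P(Z_1\ge x),\qquad Y(x)=\#\{i:Z_i\ge x\},\qquad b_{nk}(v)=\binom nk v^k(1-v)^{n-k}.
$$
Order the observations by $Z$, placing uncensored before censored ones at ties. The Kaplan–Meier estimator $\hat F$ gives $Z_{(i)}$ the mass
$$
\frac{\delta_{(i)}}{n}\prod_{j<i}\left(\frac{n-j+1}{n-j}\right)^{1-\delta_{(j)}}. \tag{1}
$$
We use the same symbol for a measure and its distribution function.

We split $\hat F$ into $n$ parts by running a Markov chain along the ordered data. Start at $J_1=0$. If $\delta_{(i)}=1$, set $J_{i+1}=J_i$. If $\delta_{(i)}=0$, set $J_{i+1}=i$ with probability $1/(i-J_i)$, and $J_{i+1}=J_i$ otherwise. Let $p_{il}=P(J_i=l\mid\text{data})$, and define
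$$
\hat F_k(x)=\frac1k\sum_{i=1}^n\delta_{(i)}\,p_{i,n-k}\,1\{Z_{(i)}\le x\},\qquad k=1,\dots,n. \tag{2}
$$
All the $p_{il}$ can be computed in $O(n^2)$ operations. For $l<i<n$,
$$
\left(1-\frac1{i-l}\right)\frac1{n-l}+\frac1{i-l}\cdot\frac1{n-i}=\frac1{n-l}\cdot\frac{n-i+1}{n-i}.
$$
Hence, by induction on $i$, the mass (1) equals $\delta_{(i)}\sum_l p_{il}/(n-l)$. Also, when $\delta_{(i)}=1$, the state $J_i$ is either zero or the rank of an observation strictly below $Z_{(i)}$. Therefore
$$
\hat F=\sum_{k=1}^n\hat F_k,\qquad \hat F_k(x)=0\ \text{ for } k<Y(x). \tag{3}
$$

Given the data, draw a pair $(\xi,K)$ with $P(\xi\in A,K=k\mid\text{data})=\hat F_k(A)$. With the remaining probability $1-\hat F(\infty)$, set $K=0$ and leave $\xi$ undefined.

**Theorem 1** *For any $F$ and $G$ there is a random pair $(X,V)$, whose law does not depend on $n$, such that $X\sim F$, $y(X)\le V\le1$, and*
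$$
P(\xi\in A,\ K=k)=E\hat F_k(A)=E\left[1\{X\in A\}\,b_{nk}(V)\right] \tag{4}
$$
*for all $1\le k\le n$ and Borel sets $A$. If $G$ has no mass on $[x,\infty)$, then also $V\ge y(x)$.*

Thus $(\xi,K)$ behaves as if one lifetime were drawn from $F$ and copied $n$ times, each copy being kept with probability $V$.

*Remark 1* Summing (4) over $k$ gives, for every $F$-integrable $\varphi$,
$$
\int\varphi\,dF-E\int\varphi\,d\hat F=E\{\varphi(X)(1-V)^n\}.
$$
This contains the known bound $0\le F(x)-E\hat F(x)\le F(x)\{1-y(x)\}^n\le F(x)e^{-ny(x)}$. It also shows that, for $\varphi\ge0$, the absolute bias is a completely monotone sequence in $n$. The weights $p_{il}$ are an instance of the transition measures of Kerov (1993), and (4) is related to the description of exponential mixtures by Steutel (1969). Our proof uses neither result.

For estimation at a fixed point $x>0$ it is convenient to *truncate* the sample. Every observation with $Z_i>x$, or with $Z_i=x$ and $\delta_i=0$, is replaced by an uncensored observation at $x+1$. This amounts to moving lifetimes above $x$ to $x+1$, and censoring times at or above $x$ to $\infty$. It changes neither $F(x)$ nor $y(x)$. Draw $(\xi,K)$ from the truncated sample, and put $S=K$ if $\xi\le x$ and $S=-K$ otherwise. By Theorem 1,
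$$
S\overset{d}{=}\sigma\cdot\mathrm{Bin}(n,V),\qquad (\sigma,V)\in\{-1,1\}\times[y(x),1],\qquad P(\sigma=1)=F(x), \tag{5}
$$
where the binomial law is conditional on $(\sigma,V)$.

## 3 The proposed estimator

Let $q=\sum_{k=0}^na_kb_{nk}$ be a polynomial of degree at most $n$ with $q(0)=a_0=1$. We propose
$$
\tilde F_q=\sum_{k=1}^n(1-a_k)\hat F_k. \tag{6}
$$
By Theorem 1,
$$
E\int\varphi\,d\tilde F_q-\int\varphi\,dF=-E\{\varphi(X)q(V)\}. \tag{7}
$$
At a fixed $x$ we also use a centred version, computed from the truncated sample:
$$
\tilde\theta_q=\tilde F_q(x)+\tfrac12\{1-\tilde F_q(\infty)\}=\tfrac12+\tfrac12E\{\mathrm{sgn}(S)(1-a_{|S|})\mid\text{data}\}.
$$
Neither estimator is randomized. By (5),
$$
E\tilde\theta_q-F(x)=-\tfrac12E\{\sigma q(V)\}. \tag{8}
$$

For $0<\epsilon<1$, let $\mathcal P_\epsilon$ be the set of all $(F,G)$ with $y(x)\ge\epsilon$. With $T_d$ the Chebyshev polynomial of degree $d$, put
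$$
\tau=\log\frac{1+\sqrt\epsilon}{1-\sqrt\epsilon},\qquad q_d(v)=\frac1{\cosh d\tau}\,T_d\!\left(\frac{1+\epsilon-2v}{1-\epsilon}\right).
$$
Since $\cosh\tau=(1+\epsilon)/(1-\epsilon)$, we have $q_d(0)=1$. In the next two theorems $\hat\theta$ ranges over all estimators with finite expectation, randomized or not.

**Theorem 2** *For every $n\ge1$ and $0<\epsilon<1$,*
$$
\inf_{\hat\theta}\ \sup_{(F,G)\in\mathcal P_\epsilon}\left|E\hat\theta-F(x)\right|=\frac1{2\cosh n\tau},
$$
*and the infimum is attained by $\tilde\theta_{q_n}$.*

The worst-case bias of $\hat F(x)$ is $(1-\epsilon)^n$, which is small only when $\epsilon\gg1/n$. The least bias is small as soon as $\epsilon\gg1/n^2$. Table 1 evaluates the two formulas.

**Table 1** Worst-case bias over $\mathcal P_\epsilon$

| $\epsilon$ | $n$ | $\hat F(x)$ | $\tilde\theta_{q_n}$ |
|---|---|---|---|
| 0.01 | 30 | 0.740 | $2.4\times10^{-3}$ |
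| | 50 | 0.605 | $4.4\times10^{-5}$ |
| | 100 | 0.366 | $1.9\times10^{-9}$ |
| 0.04 | 30 | 0.294 | $5.2\times10^{-6}$ |
| | 50 | 0.130 | $1.6\times10^{-9}$ |
| | 100 | 0.017 | $2.5\times10^{-18}$ |

The estimator $\tilde\theta_{q_n}$ requires $\epsilon$, and its variance can be very large. The next choice of $q$ avoids both drawbacks. Let $H_{2j}$ be the Hermite polynomial for the weight $e^{-t^2}$, and let $t_j$ be the largest root of $H_{2j}'(t)=tH_{2j}(t)$. For $1\le j\le n$ put
$$
q(v)=(1-v)^{n-j}\,\frac{H_{2j}(t_j\sqrt{1-v})}{H_{2j}(t_j)},\qquad r=\frac{t_j^2/2-j}{n}. \tag{9}
$$

**Theorem 3** *(i) In (9) we have $0<r<j/n$ and $r=j/n-O(j^{1/3}/n)$. For all $F$, $G$ and $x$,*
$$
|E\tilde F_q(x)-F(x)|\le F(x)\,e^{-(1+r)ny(x)},
$$
$$
|\tilde F_q(x)-\hat F(x)|\le r^{Y(x)},\qquad E\{\tilde F_q(x)-\hat F(x)\}^2\le e^{-(1-r^2)ny(x)}.
$$
*(ii) For each $\kappa>2$ there is $\gamma>0$ such that, for all $n$, all $x>0$ and every estimator $\hat\theta$,*
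$$
\sup_{F,G}\ e^{\kappa ny(x)}\left|E\hat\theta-F(x)\right|\ge\gamma e^{\gamma n}.
$$
*This remains true if $F$ and $G$ must be infinitely differentiable.*

For $1<\kappa<2$, take $j=\lceil\kappa n/2\rceil$. For large $n$ the bias is then at most $e^{-\kappa ny(x)}$. The standard deviation differs from that of $\hat F(x)$ by at most $e^{-cny(x)}$, where $c>0$ depends only on $\kappa$. So the critical exponent is 2, whether or not the variance is constrained. The improvement matters when $y(x)$ is small or moderate. For $y(x)$ near one, the bound $\{1-y(x)\}^n$ for $\hat F$ is the smaller.

*Remark 2* The estimator (6) is a generalized jackknife in the sense of Schucany et al. (1971). Let $\bar F_s$ be the average of the Kaplan–Meier estimators over all subsamples of size $s$, with $\bar F_0=0$. We show in the Appendix that
$$
q(v)=\sum_{s=0}^nc_s(1-v)^s\quad\text{implies}\quad\tilde F_q=\sum_{s=0}^nc_s\bar F_s. \tag{10}
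$$
The ordinary jackknife has $q(v)=(1-v)^{n-1}(1-nv)$, so it does not improve the exponent.

*Remark 3* The lower bound in Theorem 2 uses distributions with atoms. If only infinitely differentiable $F$ and $G$ are allowed, the least bias lies between $\frac12(1-\epsilon)e^{-n\tau}$ and $e^{-n\tau}$. Also, an estimator confined to $[0,1]$ has worst-case bias at least $\frac12(1-\epsilon)^n$ over $\mathcal P_\epsilon$, so some values outside $[0,1]$ are unavoidable. Both facts are proved with Theorem 2.

*Remark 4* The estimator of Kim et al. (2006) integrates $W\{(x-t)/h\}$ against the empirical distribution. Here $W$ is bounded and vanishes on $(-\infty,-c)$ for some $c$. Suppose that we integrate against $\tilde F_q$ instead, and that $F$ has four bounded continuous derivatives near $x$. By (7) the bias is the complete-data bias, which is $O(h^4)$, plus a term bounded in absolute value by
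$$
\|W\|_\infty\max\{|q(v)|:\ y(x+ch)\le v\le1\}.
$$
The two sources of bias can therefore be reduced separately.

## 4 Clustered data

Suppose that $(F_1,G_1),\dots,(F_m,G_m)$ are drawn independently from an unknown law $\Pi$ on $\mathcal P_\epsilon$, and that cluster $i$ supplies $n$ censored observations from $(F_i,G_i)$. We wish to estimate the marginal probability $\theta=\int F(x)\,d\Pi$. An unobserved cluster effect may act on both lifetime and censoring, so pooling the data is in general inconsistent. Averaging over clusters reduces the variance and leaves the bias. Let
$$
R(m,n,\epsilon)=\inf_{\hat\theta}\sup_\Pi\{E(\hat\theta-\theta)^2\}^{1/2},
$$
where the infimum is over all estimators, and put
$$
I(s)=\tfrac12(1+s)\log(1+s)+\tfrac12(1-s)\log(1-s),\qquad0\le s\le1.
$$
Define $L\in(0,n]$ by $2nI(L/n)=\log m$ if $m\le4^n$, and by $L=n$ otherwise.

**Theorem 4** *(i) Allow randomized procedures. For all $m,n,\epsilon$ and any nonnegative loss depending on the action and on $\theta$, the minimax risk equals that of the following problem: observe $m$ independent copies of $\sigma\cdot\mathrm{Bin}(n,V)$, where $(\sigma,V)$ has an arbitrary law on $\{-1,1\}\times[\epsilon,1]$ and $\theta=P(\sigma=1)$.*

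*(ii) As $m\to\infty$, uniformly in $n\ge1$ and $0<\epsilon<1$,*
$$
R(m,n,\epsilon)=\frac1{2\cosh L\tau}+o(1).
$$
*(iii) If $m\to\infty$ and $(1-\epsilon)^n=m^{-o(1)}$, then*
$$
R(m,n,\epsilon)=\frac{1+o(1)}{2\cosh\{(1+o(1))L\tau\}}.
$$
*The values in (ii) and (iii) are attained by averaging $\tilde\theta_{q_d}$ over the clusters, for a suitable $d$.*

*Remark 5* Let $\epsilon\le1/2$ and $m\to\infty$. By (ii), uniformly consistent estimation is possible if and only if $n\epsilon\min(n,\log m)\to\infty$. The averaged Kaplan–Meier estimator needs $n\epsilon\to\infty$. If $\log m=o(n)$ and $n\epsilon\log m\to\gamma<\infty$, the minimax error tends to $1/\{2\cosh(2\sqrt\gamma)\}$. Once $m$ reaches $4^n$, further clusters do not lower the limiting error.

## 5 Concluding remarks

The Kaplan–Meier estimator is a sum of $n$ nonnegative parts whose expectations form a binomial mixture. Reweighting these parts turns bias reduction into the choice of one polynomial on $[0,1]$, and for the criteria considered here nothing is lost by this restriction.

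Three questions remain open. Theorem 3 does not decide the endpoint $\kappa=2$. When $(1-\epsilon)^n$ is as small as a power of $1/m$, Theorem 4 gives consistency but not the exact rate. The exact constants in Theorems 2 and 4 are proved for classes that allow atoms, and they may differ for continuous distributions.

## Appendix

Write $(z)_s=z(z-1)\cdots(z-s+1)$, with $(z)_0=1$.

### Proof of Theorem 1

Extend the sample to an infinite i.i.d. sequence, and break the remaining ties in the ordering by independent uniform variables. Call an observation a *record* if it exceeds all earlier ones. Let $N$ be the index of the first uncensored record, and put $\nu_s(A)=P(N=s,Z_N\in A)$.

*Step 1: a counting identity.* Condition on the ordered sample $\mathcal O$ of the first $n$ observations. Their order of arrival is a uniform permutation. Let $c_i(s)$ count the sequences of $s$ distinct ranks from $\{1,\dots,i-1\}$ all of whose records are censored. We claim that
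$$
c_i(s)=\sum_lp_{il}\,(l)_s,\qquad s\ge0. \tag{11}
$$
This is clear for $i=1$. If $\delta_{(i)}=1$, rank $i$ cannot occur in a sequence counted by $c_{i+1}(s)$, so neither side changes from $i$ to $i+1$. If $\delta_{(i)}=0$, classifying by the position of rank $i$ gives
$$
c_{i+1}(s)=c_i(s)+\sum_{t=0}^{s-1}c_i(t)\,(i-1-t)_{s-1-t}.
$$
Classifying all sequences of distinct elements of $\{1,\dots,i\}$ by their first entry above $l$ gives
$$
(i)_s=(l)_s+(i-l)\sum_{t=0}^{s-1}(l)_t\,(i-1-t)_{s-1-t}.
$$
Hence $c_{i+1}(s)=\sum_lp_{il}[(l)_s+\{(i)_s-(l)_s\}/(i-l)]$. By the transition rule of the chain, this is (11) for $i+1$.

For $s\le n$, the conditional probability that $N=s$ and the $s$th arrival has rank $i$ is $\delta_{(i)}c_i(s-1)/(n)_s$. By (2) and (11),
$$
P(N=s,Z_N\in A\mid\mathcal O)=\sum_{k=1}^n\hat F_k(A)\frac{k\,(n-k)_{s-1}}{(n)_s}. \tag{12}
$$
Taking expectations and writing $Q_{nk}=E\hat F_k$, we obtain
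$$
\nu_{s+1}(A)=\sum_{k=1}^n\frac kn\,Q_{nk}(A)\frac{(n-k)_s}{(n-1)_s},\qquad0\le s\le n-1. \tag{13}
$$

*Step 2: the mixing law.* Define a measure on $(0,\infty)\times[0,1]$ by $M_n(A\times\{k/n\})=(k/n)Q_{nk}(A)$. By (13) with $s=0$, its first marginal is $\nu_1$ for every $n$. So a subsequence converges weakly to some $M$. For fixed $s$, the difference $(n-k)_s/(n-1)_s-(1-k/n)^s$ tends to zero uniformly in $k$. Integrating bounded continuous functions in (13) and passing to the limit gives
$$
\nu_{s+1}(A)=\int_{A\times[0,1]}(1-v)^s\,M(dt,dv),\qquad s\ge0. \tag{14}
$$

If $N=s+1>1$, the largest of the first $s$ observations is censored, so all of them are strictly below $Z_N$. Hence $\nu_{s+1}(dt)\le\{1-y(t)\}^s\nu_1(dt)$. Disintegrating $M$, we get for $\nu_1$-almost every $t$
$$
\int(1-v)^sM(dv\mid t)\le\{1-y(t)\}^s\quad\text{for all }s.
$$
Taking $s$th roots and letting $s\to\infty$ shows that $v\ge y(t)$ almost everywhere under $M$. If $G$ has no mass on $[x,\infty)$, the first $s$ observations are also strictly below $x$, and the same argument gives $v\ge y(x)$.

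Since $y(Z_1)>0$ almost surely, $M$ is carried by $\{y(t)>0\}$, and we may define $P^*(dt,dv)=v^{-1}M(dt,dv)$. The equations (13) are a nonsingular triangular system for $Q_{n1}(A),\dots,Q_{nn}(A)$. Moreover,
$$
\sum_{k=1}^n\frac kn\,b_{nk}(v)\frac{(n-k)_s}{(n-1)_s}=v(1-v)^s.
$$
So by (14) the solution is $Q_{nk}(A)=\int_{A\times(0,1]}b_{nk}(v)\,dP^*$.

*Step 3: the first marginal.* Summing over $k$ gives
$$
E\hat F(t)=\int_{(0,t]\times(0,1]}\{1-(1-v)^n\}\,dP^*.
$$
If $y(t)>0$, then $\hat F(t)\to F(t)$ in probability, for arbitrary $F$ and $G$ (Gill 1980, Sect. 4.1). Letting $n\to\infty$, we see that the first marginal of $P^*$ is the restriction of $F$ to the interval $\{y>0\}$. Add to $P^*$ the restriction of $F$ to $\{y=0\}$, placed at $v=0$. The result is the required law of $(X,V)$. ∎

To prove (10), sum (12) to get
$$
P(N\le s,Z_N\in A\mid\mathcal O)=\sum_k\hat F_k(A)\left\{1-\frac{(n-k)_s}{(n)_s}\right\}.
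$$
For $s=n$ this equals $\hat F(A)$. Applying that fact to the first $s$ observations shows that the left side is $\bar F_s(A)$. Since $(1-v)^s=\sum_kb_{nk}(v)(n-k)_s/(n)_s$ and $\sum_sc_s=1$, (10) follows by linearity.

### Proof of Theorem 2

The upper bound follows from (8), because $|q_n|\le1/\cosh n\tau$ on $[\epsilon,1]$.

For the lower bound, let $G$ put mass $1-v$ at $0$ and $v$ at $\infty$. Let $F$ be the point mass at $x$ when $\sigma=1$, and at $x+1$ when $\sigma=-1$. Call this model $P_{\sigma,v}$; it has $y(x)=v$. The expectation $E_{\sigma,v}\hat\theta$ is a polynomial in $v$ of degree at most $n$, whose value at $v=0$ does not depend on $\sigma$. If the worst-case bias is $B$, then
$$
q(v)=1-E_{1,v}\hat\theta+E_{-1,v}\hat\theta
$$
satisfies $q(0)=1$ and $|q|\le2B$ on $[\epsilon,1]$.

For $d\ge1$, let $\epsilon=v_0<\dots<v_d=1$ be the points at which $q_d(v_i)\cosh d\tau=(-1)^i$. Put $w_i=\prod_{l\ne i}v_l/(v_l-v_i)$, which has sign $(-1)^i$. Lagrange interpolation gives
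$$
\sum_iw_i\,p(v_i)=p(0)\quad(\deg p\le d),\qquad\sum_i|w_i|=\cosh d\tau, \tag{15}
$$
where the second identity is the case $p=q_d$. Taking $d=n$ and $p=q$ yields $1\le2B\cosh n\tau$. ∎

We now verify Remark 3. Under both $P_{1,\epsilon}$ and $P_{-1,\epsilon}$, the whole sample is censored at zero with probability $(1-\epsilon)^n$. If $0\le\hat\theta\le1$, the two absolute biases therefore sum to at least $(1-\epsilon)^n$.

Next, take infinitely differentiable laws $G^0,F^0,F^1,G^1$ supported in $(0,x/2)$, $(x/2,x)$, $(2x,3x)$ and $(3x,4x)$, respectively. Put
$$
F=\theta F^0+(1-\theta)F^1,\qquad G=(1-v)G^0+vG^1. \tag{16}
$$
Then $F(x)=\theta$ and $y(x)=v(1-\theta)$. One observation follows a mixture of three fixed laws, with weights $1-v$, $v\theta$ and $v(1-\theta)$. Along $\theta=1-\epsilon/v$, the expectation of any estimator is thus a polynomial in $v$ of degree at most $n$. By Chebyshev's formula (Achieser 1956), the error of best approximation of $1/(\cosh\tau-u)$ on $[-1,1]$ by such polynomials is $e^{-n\tau}/\sinh^2\tau$. After a linear change of variable, the error for $\epsilon/v$ on $[\epsilon,1]$ is $\frac12(1-\epsilon)e^{-n\tau}$.

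### Proof of Theorem 3

(i) Write $H=H_{2j}$, and let $z$ be its largest zero. On $(z,\infty)$ the function $w=H'/H$ has negative derivative and falls from $\infty$ to $0$. So $t_j>z$ and $w(t_j)=t_j$. Hermite's equation gives $w'=2tw-w^2-4j$, whence $t_j^2=4j+w'(t_j)<4j$. Also $z^2=4j-O(j^{1/3})$ (Szegő 1975, Sect. 6.32). Thus $r<j/n$ and $r=j/n-O(j^{1/3}/n)$.

The function $u(t)=e^{-t^2/2}H(t)$ solves $u''+(4j+1-t^2)u=0$. Sonin's function $u^2+u'^2/(4j+1-t^2)$ has derivative $2tu'^2/(4j+1-t^2)^2\ge0$ on $[0,t_j]$. Since $u'(t_j)=0$, it follows that $|u(t)|\le|u(t_j)|$ on this interval. Therefore
$$
|q(v)|\le(1-v)^{n-j}e^{-t_j^2v/2}\le e^{-(1+r)nv},\qquad0\le v\le1.
$$
On $\{X\le x\}$ we have $V\ge y(x)$, so (7) gives the bias bound.

Because $t_j>z$, all $n$ zeros of $q$ lie in $(0,1]$. Hence $q(v)=\prod_{i=1}^n(1-v-c_iv)$ with $c_i\ge0$, not all zero. From $w(t_j)=t_j$ we get
$$
-q'(0)=n-j+t_j^2/2=(1+r)n.
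$$
So the mean of the $c_i$ is $r$, and $r>0$. Now $|a_k|$ is the $k$th elementary symmetric function of the $c_i$ divided by $\binom nk$, and Maclaurin's inequality gives $|a_k|\le r^k$. By (3),
$$
|\tilde F_q(x)-\hat F(x)|\le\sum_kr^k\hat F_k(x)\le r^{Y(x)}.
$$
Finally, $Er^{2Y(x)}=\{1-(1-r^2)y(x)\}^n$.

(ii) Let $B$ be the supremum over the models (16), and choose $\theta\in(0,1)$ with $c=\kappa(1-\theta)/2>1$. The polynomial
$$
q(v)=1-\theta^{-1}(E_{\theta,v}\hat\theta-E_{0,v}\hat\theta)
$$
has degree at most $n$, satisfies $q(0)=1$, and obeys $|q(v)|\le(2B/\theta)e^{-2cnv}$ on $[0,1]$. The threshold $c=1$ for such a bound is known in the theory of fast decreasing polynomials (see Saff and Totik 1997). We give a direct argument.

Put $v=\frac12-\frac14(\zeta+\zeta^{-1})$ with $|\zeta|\ge1$, and $g(\zeta)=\zeta\exp(c/\zeta-c)$. On $|\zeta|=1$ we have $|g|=e^{-2cv}$. The function $q/g^n$ is analytic in $|\zeta|\ge1$, including infinity. By the maximum principle, $|q(v)|\le(2B/\theta)|g(\zeta)|^n$ for all complex $v$.

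Writing $\zeta=e^s$ with $\mathrm{Re}\,s\ge0$, we have $v=-\sinh^2(s/2)$. Hence, as $v\to0$,
$$
\log|g(\zeta)|=2(1-c)\,\mathrm{Re}\sqrt{-v}+O(|v|),
$$
with the principal square root. The mean of this expression over a sufficiently small circle about $v=0$ is a negative number $-\gamma'$ depending only on $c$. Since $\log|q|$ is subharmonic,
$$
0=\log|q(0)|\le\log(2B/\theta)-n\gamma'.
$$
Take $\gamma=\min(\gamma',\theta/2)$. ∎

### Proof of Theorem 4

*Equivalence.* Consider the pairs (law of $\sigma\cdot\mathrm{Bin}(n,V)$, $P(\sigma=1)$) arising from laws on $\{-1,1\}\times[\epsilon,1]$. They form a compact convex subset of $\mathbb R^{2n+2}$. By (5), this set contains (law of $S$, $F(x)$) for each $(F,G)\in\mathcal P_\epsilon$, and so it contains the average of these pairs under $\Pi$. Replacing each cluster by its $S$ thus gives an instance of the binomial problem with the same $\theta$.

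Conversely, a signed binomial count determines, up to a random permutation, a sample from $P_{\sigma,v}\in\mathcal P_\epsilon$. This again preserves $\theta$, and (i) follows.

*Preliminary estimates.* The function $I$ is convex and increasing, with $s^2/2\le I(s)\le s^2\log2$. Hence
$$
L\asymp\min\{n,\sqrt{n\log m}\}.
$$
Put $\lambda=-\log(1-\epsilon)$. From $\lambda=2\log\cosh(\tau/2)$ and $\tau=\lambda+2\log(1+\sqrt\epsilon)$ we get
$$
\max(\lambda,2\sqrt\lambda)\le\tau\le\lambda+2\sqrt\lambda.
$$
The condition in (iii) is $n\lambda=o(\log m)$, and it implies $L\tau=o(\log m)$. If instead $n\lambda/\log m$ stays away from zero, then $L\tau\to\infty$.

*A bound on the coefficients.* We show that, for $d\le n$, the coefficients of $q_d=\sum_ka_kb_{nk}$ satisfy
$$
|a_k|\le A_d:=6\,(1+d^2/n)\,e^{nI(d/n)}. \tag{17}
$$
Vinayak et al. (2019) obtained the bound $(n+1)e^{d^2/n}$ for $T_d(1-2v)$. The exact constant in Theorem 4 needs the smaller exponent in (17).

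Put $1-2v=\cos\alpha$, so that $(1+\epsilon-2v)/(1-\epsilon)=z$ with $z=\cos\alpha+(1+\cos\alpha)\epsilon/(1-\epsilon)$. Let $U=(1-te^{i\alpha})(1-te^{-i\alpha})$. Then
$$
\sum_{d\ge1}\frac2dT_d(z)t^d=-\log(1-2zt+t^2)=-\log U-\log\left\{1-\frac{2\epsilon t(1+\cos\alpha)}{(1-\epsilon)U}\right\}.
$$
The right side has nonnegative coefficients in $t$ and $e^{\pm i\alpha}$; this is the familiar positivity of the Dolph–Chebyshev weights. As $q_d(0)=1$, the polynomial $q_d$ is a convex combination of $T_l(1-2v)$, $l\le d$. Since $A_d$ increases with $d$, it suffices to prove (17) for $T_d(1-2v)$.

For this polynomial $|a_0|=|a_n|=1$, so let $0<k<n$. Expanding
$$
\cos d\alpha=\mathrm{Re}\left\{\left(\cos\tfrac\alpha2+i\sin\tfrac\alpha2\right)^{n+d}\left(\cos\tfrac\alpha2-i\sin\tfrac\alpha2\right)^{n-d}\right\}
$$
shows that $(-1)^k\binom nka_k$ is the coefficient of $u^{2k}$ in $(1+u)^{n+d}(1-u)^{n-d}$. Apply Cauchy's formula on $|u|^2=k/(n-k)$. With $\beta=2\sqrt{k(n-k)}/n$ and $w=\beta\cos\phi$, it gives
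$$
|a_k|\,b_{nk}(k/n)\le\frac1\pi\int_0^\pi(1+w)^{(n+d)/2}(1-w)^{(n-d)/2}\,d\phi.
$$
By Pinsker's inequality the integrand is at most $\exp\{nI(d/n)-n(w-d/n)^2/2\}$. We combine this with three facts:
$$
e^{-(a-b)^2/2}\le\frac{4(1+b^2)}{1+a^2},\qquad
\frac1\pi\int_0^\pi\frac{d\phi}{1+n\beta^2\cos^2\phi}=\frac1{\sqrt{1+n\beta^2}},\qquad
b_{nk}(k/n)\ge\frac1{\beta\sqrt{2n}}.
$$
The first is used with $a=\sqrt n\,w$ and $b=d/\sqrt n$, and the last is Lemma 17.5.1 of Cover and Thomas (2006). Together they give (17), since $4\sqrt2<6$.

*Upper bound.* Average $\tilde\theta_{q_d}$ over the clusters. Since $|\tilde\theta_{q_d}-\frac12|\le A_d$, (8) gives
$$
R(m,n,\epsilon)\le\frac1{2\cosh d\tau}+\frac{A_d}{\sqrt m}.
$$
Fix $0<\eta<1/2$, and let $d\le n$ be the largest integer with $2nI(d/n)\le(1-\eta)\log m$. By convexity, $d\ge\lfloor(1-\eta)L\rfloor$. If $d<n$, then $2n\log2>(1-\eta)\log m$, so $L\to\infty$. In either case $d\ge(1-2\eta)L$ for large $m$, uniformly in $n$. As $d^2/n\le\log m$,
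$$
R(m,n,\epsilon)\le\frac1{2\cosh\{(1-2\eta)L\tau\}}+6(1+\log m)\,m^{-\eta/2}. \tag{18}
$$
Under the condition in (iii), the first term is $m^{-o(1)}$ and the second is negligible in comparison.

*Lower bound.* Assume the condition in (iii). We construct two laws for $(\sigma,V)$ that cannot be told apart from $m$ observations.

If $(1+\eta)L\ge n$, put $D=n$ and $j=1$. Otherwise put $D=\lceil(1+\eta)L\rceil\le n$ and $j=\lceil\eta L\rceil$. In this second case $2nI(L/n)=\log m$ and $L^2/n\to\infty$. In both cases $d=D+j-1$ satisfies $d\le(1+3\eta)L$ for large $m$.

The Fejér polynomial $f(v)=\{1-T_j(1-2v)\}/(2j^2v)$ has degree $j-1$. It satisfies $f(0)=1$ and $0\le f(v)\le\min\{1,1/(j^2v)\}$ on $(0,1]$. Put $\Delta=1/\cosh d\tau$, and let $\mu$ be the signed measure with mass $\Delta w_if(v_i)$ at the point $v_i$ of (15). Then
$$
\|\mu\|\le1,\qquad\int v\,d|\mu|\le j^{-2},\qquad\int p\,d\mu=\Delta\,p(0)\quad(\deg p\le D).
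$$

Let $u_k=\int b_{nk}\,d\mu$ for $k\ge1$. In the first case every $u_k$ is zero. In the second case,
$$
\sum_kk|u_k|=n\int v\,p(v)\,d\mu,\qquad p=\sum_k\mathrm{sgn}(u_k)\,b_{n-1,k-1}.
$$
For complex $\alpha$ and $v=\sin^2(\alpha/2)$ we have
$$
|p(v)|\le(|v|+|1-v|)^{n-1}\le\cosh^n(\mathrm{Im}\,\alpha).
$$
We use the following theorem of Achieser (1956). A $2\pi$-periodic function which is real on the real axis, and analytic and bounded by one in $|\mathrm{Im}\,\alpha|<t$, is uniformly within $(8/\pi)e^{-Dt}$ of a trigonometric polynomial of degree at most $D-1$.

Our function of $\alpha$ is even, and $\sup_{t>0}(Dt-n\log\cosh t)=nI(D/n)$. So on $[0,1]$ the polynomial $p$ is within $(8/\pi)e^{-nI(D/n)}$ of a polynomial in $v$ of degree at most $D-1$. The measure $v\,d\mu$ annihilates such polynomials. Using the convexity of $I$, we find for large $m$ that
$$
\sum_kk|u_k|\le\frac8\pi\,\frac n{j^2}\,e^{-nI(D/n)}\le m^{-(1+\eta)/2}. \tag{19}
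$$

Let $\rho$ be the law of $\epsilon+(1-\epsilon)\omega$, where $\omega$ has density $(n+1)/(1+nw)^2$ on $[0,1]$. We have $b_{nk}\{\epsilon+(1-\epsilon)w\}\ge(1-\epsilon)^nb_{nk}(w)$. Jensen's inequality for the beta density $(n+1)b_{nk}$ then gives
$$
\int b_{nk}\,d\rho\ge\frac{(1-\epsilon)^n}{(k+2)^2}\ge\frac{(1-\epsilon)^n}{9k^2},\qquad k\ge1. \tag{20}
$$
Define two probability laws on $\{-1,1\}\times[\epsilon,1]$ by
$$
\Lambda_\pm(\{\sigma\}\times\cdot\,)=\tfrac12\Big[(1-\eta)(|\mu|\pm\sigma\mu)+\{1-(1-\eta)\|\mu\|\}\,\rho\Big].
$$
Their targets are $\theta_\pm=\frac12\pm\frac12(1-\eta)\Delta$. Let $P_\pm$ be the corresponding laws of the signed count. They agree at $0$. At $k$ and at $-k$ they differ by at most $|u_k|$, and each is at least $\frac12\eta\int b_{nk}\,d\rho$. By (19) and (20),
$$
m\,\chi^2(P_+,P_-)\le\frac{36\,m}{\eta(1-\epsilon)^n}\Big(\sum_kk|u_k|\Big)^2\le\frac{36}\eta\,m^{-\eta+o(1)}\to0.
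$$
Hence the total variation distance between the $m$-fold products tends to zero. Integrating the inequality $(\hat\theta-\theta_+)^2+(\hat\theta-\theta_-)^2\ge(\theta_+-\theta_-)^2/2$ against the minimum of the two product laws, and using (i), we obtain
$$
R(m,n,\epsilon)\ge\frac{(1-\eta)(1-o(1))}{2\cosh\{(1+3\eta)L\tau\}}. \tag{21}
$$

*Conclusion.* Letting $\eta\to0$ slowly in (18) and (21) proves (iii). For (ii), take any sequence $(m,n,\epsilon)$ with $m\to\infty$. It has a subsequence along which $n\lambda/\log m$ either tends to zero or stays away from zero. In the first case (iii) applies, and $1/\cosh\{(1+o(1))u\}-1/\cosh u\to0$ uniformly in $u\ge0$. In the second case $L\tau\to\infty$, and $R(m,n,\epsilon)\to0$ by (18). This proves (ii). ∎

## References

Achieser NI (1956) Theory of approximation. Ungar, New York

Berg A, Politis DN (2009) CDF and survival function estimation with infinite-order kernels. Electron J Stat 3:1436–1454

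Chen YY, Hollander M, Langberg NA (1982) Small-sample results for the Kaplan–Meier estimator. J Am Stat Assoc 77:141–144

Choi E, Hall P (1998) On bias reduction in local linear smoothing. Biometrika 85:333–345

Cover TM, Thomas JA (2006) Elements of information theory, 2nd edn. Wiley, Hoboken

Efron B (1967) The two sample problem with censored data. Proc Fifth Berkeley Symp Math Stat Probab 4:831–853

Gill RD (1980) Censoring and stochastic integrals. Mathematical Centre Tracts 124, Amsterdam

Good IJ, Toulmin GH (1956) The number of new species, and the increase in population coverage, when a sample is increased. Biometrika 43:45–63

Kaplan EL, Meier P (1958) Nonparametric estimation from incomplete observations. J Am Stat Assoc 53:457–481

Kerov SV (1993) Transition probabilities for continual Young diagrams and the Markov moment problem. Funct Anal Appl 27:104–117

Kim C, Kim S, Park M, Lee H (2006) A bias reducing technique in kernel distribution function estimation. Comput Stat 21:589–601

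Lee S, Weidner M (2021) Bounding treatment effects by pooling limited information across observations. arXiv:2111.05243

Saff EB, Totik V (1997) Logarithmic potentials with external fields. Springer, Berlin

Schucany WR, Gray HL, Owen DB (1971) On bias reduction in estimation. J Am Stat Assoc 66:524–533

Steutel FW (1969) Note on completely monotone densities. Ann Math Stat 40:1130–1131

Stute W (1994) The bias of Kaplan–Meier integrals. Scand J Stat 21:475–484

Stute W, Wang J-L (1994) The jackknife estimate of a Kaplan–Meier integral. Biometrika 81:602–606

Szegő G (1975) Orthogonal polynomials, 4th edn. American Mathematical Society, Providence

Vinayak RK, Kong W, Valiant G, Kakade SM (2019) Maximum likelihood estimation for learning populations of parameters. arXiv:1902.04553

Wu Y, Yang P (2019) Chebyshev polynomials, moment matching, and optimal estimation of the unseen. Ann Stat 47:857–883

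Zeng Z, Balakrishnan S, Han Y, Kennedy EH (2024) Causal inference with high-dimensional discrete covariates. arXiv:2405.00118

Zhou M (1988) Two-sided bias bound of the Kaplan–Meier estimator. Probab Theory Relat Fields 79:165–173
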